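\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\N}{\mathbb N}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\title{The range of the M\'ezard--Parisi ansatz}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Panchenko proved that the asymptotic Gibbs measures of suitably perturbed diluted Ising models are limits of mixtures of M\'ezard--Parisi trials. We determine how much more is true when the arity and the symmetric clause law are arbitrary. The closed convex hull of these spin laws is exactly that of the trials with compound Poisson cavity fields, a nowhere dense part of the M\'ezard--Parisi class. Every such trial, and every overlap distribution on $[0,1]$, can be approximated by unperturbed models with bounded clauses of large arity.

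The construction gives two further examples, both with mean degree and single-spin influence at most one. A single model with unbounded arities has no pure states, and under the Ghirlanda--Guerra regularization its overlap distribution has neither atoms nor a continuous density. For each $r$, in a model of fixed arity depending on $r$, every trial of depth $r$ exceeds the free energy by at least a universal constant times $r^{-2}$.
\end{abstract}

\tableofcontents

\section{Introduction}

M\'ezard and Parisi \cite{MP} proposed that the states of a diluted spin glass are the leaves of a Ruelle probability cascade, and that magnetizations are generated along this tree independently at different sites. Franz and Leone \cite{FL} and Panchenko and Talagrand \cite{PT} showed that, under a convexity condition, each trial of this kind gives an upper bound on the free energy.

Panchenko \cite{P} recently proved the matching lower bound; see also \cite{OAI}. His argument needs no convexity. For any symmetric clause law with exponential moments, it shows that the asymptotic Gibbs measures of the perturbed model are limits of mixtures of trials. Unlike the earlier result \cite{rRSB}, it assumes nothing about the overlap distribution. For this reason it works with clusters in place of pure states and lets the depth of the trials tend to infinity.

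One can ask whether a stronger theorem holds for the same class of models. An actual Gibbs measure solves the cavity equations and is thermodynamically stable. These conditions might exclude most trials, restrict the overlap distribution, or make shallow trials very accurate.

The purpose of this paper is to find all the restrictions that hold throughout the class. Up to closure and mixtures there is only one: since a site meets a Poisson number of clauses, its cavity field is compound Poisson. This restriction excludes a dense set of trials. Conversely, every trial that obeys it is a limit of Gibbs measures of diluted models (Theorem \ref{thm:range}). The overlap distributions that occur are therefore dense among all probability measures on $[0,1]$ (Theorem \ref{thm:overlap}).

The main ingredient is a clause that contains its own cascade as a hidden variable. The cascades of different clauses are independent, so the Hamiltonian has no global hierarchy. We show that, at large arity, they nevertheless act as one common cascade. The same clauses produce a model without pure states (Theorem \ref{thm:pure}, where unbounded arities are allowed) and a worst-case error of order at least $r^{-2}$ for trials of depth $r$ (Theorem \ref{thm:depth}).

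\paragraph{Some related work.}
The closest result is the theorem of Panchenko \cite{FdS} that the Franz--De Sanctis identities characterize the closure of the trials. It leaves open which of these laws come from diluted Hamiltonians. Aronow and Lopatto \cite{AL} constructed Ising mixed $p$-spin models with any prescribed finite number of levels. A large variety of overlap laws occurs in generalized random energy models \cite{BK}, where the hierarchy is part of the covariance.

Talagrand \cite{Tal} constructed pure states assuming an atom at the top of the overlap distribution. This atom is present in the Sherrington--Kirkpatrick (SK) model \cite{Lop}. In mixed $p$-spin models, the Parisi measure has a smooth density on open intervals contained in its support \cite{AC}. For the SK model, computations in physics indicate that $r$ steps of symmetry breaking leave an error of order $r^{-4}$ \cite{OS}.

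Our construction exploits the locking of overlaps in coupled systems; see \cite{FPR}, and \cite{MS} for its rigorous form, synchronization. Systems in the field of a common cascade go back to Guerra's interpolation \cite{Guerra}. We take from \cite{P} the idea of testing a Gibbs measure by clauses whose tables have full support.

\section{Models and main results}

\subsection{Diluted models and spin laws}

A \emph{diluted model} consists of an arity $K\ge2$, a number $\lambda>0$ and a random clause $\theta:\{-1,1\}^K\to\mathbb R$. The law of $\theta$ is invariant under permutations of the inputs, and $\E e^{t\|\theta\|_\infty}<\infty$ for all $t$. On $\Sigma_N=\{-1,1\}^N$ we set
\[
 H_N(\sigma)=\sum_{a\le\Pois(\lambda N)}\theta_a(\sigma_{i_{1,a}},\ldots,\sigma_{i_{K,a}}),
 \qquad F_N=\frac1N\E\log\sum_\sigma e^{H_N(\sigma)},
\]
with independent copies $\theta_a$ and independent uniform indices. This is the class treated in \cite{P}.

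An input is \emph{active} if the clause depends on it. The \emph{mean degree} is $\lambda$ times the expected number of active inputs. The \emph{influence} is the essential supremum of the change in $\theta$ caused by flipping one input. A finite sum of independent diluted Hamiltonians is again a diluted model: pad the clauses with inactive inputs to a common arity, permute the inputs at random and merge the Poisson processes.

A \emph{perturbation of size at most $\eta$} is a sequence of integrable random functions $H_N'$ on $\Sigma_N$, independent of the model, such that
\[
 \limsup_{N\to\infty}\ \sup_{H:\Sigma_N\to\mathbb R}\
 \frac1N\Bigl|\E\log\sum_\sigma e^{H(\sigma)+H_N'(\sigma)}-\log\sum_\sigma e^{H(\sigma)}\Bigr|\le\eta.
\]
The choice $H_N'=0$ is always allowed.

A \emph{spin law} is the law of a $\pm1$ array $(\sigma_i^\ell)_{i,\ell\ge1}$ that is exchangeable separately in the sites $i$ and the replicas $\ell$. A finite system defines one by sampling replicas from its Gibbs measure, sampling sites uniformly with replacement and averaging over the disorder. Spin laws form a compact convex set in the weak topology.

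By the Aldous--Hoover theorem, a spin law is described by a random probability measure $G$ on functions $m:[0,1]\to[-1,1]$; see \cite[Section 3.2]{P}. Given independent $m^\ell\sim G$ and uniform $v_i$, the spins are independent with means $m^\ell(v_i)$. For a subsequential limit of finite systems, $G$ is called an \emph{asymptotic Gibbs measure}, and its atoms are the \emph{pure states}. Writing $\langle\cdot\rangle$ for the average over $G$, let
\[
 \Gamma_s(\sigma)=\Bigl\langle\prod_{i\le s}\frac{1+\sigma_im(v_i)}2\Bigr\rangle,
 \qquad\sigma\in\{-1,1\}^s.
\]
Spin laws converge if and only if each random vector $\Gamma_s$ converges in distribution. The joint law of the overlaps $R_{\ell,\ell'}=\int m^\ell m^{\ell'}dv$, $\ell\ne\ell'$, depends continuously on the spin law, because its moments are spin moments.

\subsection{Cascades and trials}

Let $(V_\alpha)_{\alpha\in\N^r}$ be the weights of a Ruelle probability cascade with parameters
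$0=\zeta_{-1}<\zeta_0<\cdots<\zeta_{r-1}<\zeta_r=1$.
Write $\alpha\wedge\alpha'$ for the depth at which two leaves separate. For two leaves sampled from $V$, it equals $j$ with probability $\zeta_j-\zeta_{j-1}$.

Attach i.i.d.\ marks $\omega_\beta$ to all vertices, independently of $V$. Let $\omega^\alpha=(\omega_0,\ldots,\omega_r)$ list the marks from the root to $\alpha$. For a bounded function $f$ of such a path, define
\begin{equation}\label{eq:rec}
 X_r=f,\qquad X_j=\frac1{\zeta_j}\log\E_{\omega_{j+1}}e^{\zeta_jX_{j+1}},\qquad
 \Phi(f)=\Phi_\zeta(f)=\E X_0.
\end{equation}
We use three standard facts; see \cite[Theorems 2.9 and 4.4]{SKbook} and \cite[Section 7.2]{P}.
\begin{enumerate}
\item[(R1)] $\E\log\sum_\alpha V_\alpha e^{f(\omega^\alpha)}=\Phi(f)$.
\item[(R2)] Condition on the root mark. After a random relabeling of the tree, the normalized weights proportional to $V_\alpha e^{f(\omega^\alpha)}$ have the law of $V$ and are independent of the relabeled marks. Given the marks down to depth $j$, those at depth $j+1$ are independent with densities $e^{\zeta_j(X_{j+1}-X_j)}$. We call this the \emph{tilted law}.
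\item[(R3)] If $f$ is a sum of functions of independent components of the marks, then each $X_j$ is the corresponding sum. Thus $\Phi$ is additive, and the components remain independent under the tilted law.
\end{enumerate}

A \emph{trial of depth $r$} consists of a cascade and a measurable $h_0:[0,1]^{r+1}\to[-1,1]$. Each site $I$ has its own array of uniform marks $Z^I$, and its magnetizations are $m^I_\alpha=h_0(Z^{I,\alpha})$. The replicas choose leaves according to $V$, which defines a spin law. Let $\cM$ be the closed convex hull of these laws. With $\Av$ denoting the average over $\varsigma=\pm1$, the M\'ezard--Parisi functional of a trial is
\begin{align}
 \cP_0={}&\log2+\E\log\sum_\alpha V_\alpha\Av\exp\sum_{a\le\Pois(\lambda K)}
 \theta_a(m_\alpha^{a,1},\ldots,m_\alpha^{a,K-1},\varsigma)\notag\\
 &-\E\log\sum_\alpha V_\alpha\exp\sum_{a\le\Pois(\lambda(K-1))}\theta_a(m_\alpha^{a,1},\ldots,m_\alpha^{a,K}),\label{eq:P0}
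\end{align}
where $e^\theta$ is extended to $[-1,1]^K$ as a multiaffine function. We allow $h_0$ to use the root mark. This does not change the infimum over all depths \cite[Section 13]{P}.

\paragraph{The results of \cite{P}.}
For $\epsilon>0$, the perturbation in \cite{P} adds fields $g_i(1+\sigma_i)/2$ with $g_i\sim N(0,\epsilon)$. For each $d\ge2$ it also adds $\Pois(N)$ clauses of arity $d$ with independent $N(0,\epsilon2^{-4d})$ values. Let $\cG_\epsilon$ be the class of spin laws satisfying the Ghirlanda--Guerra identities and the cavity equations of this perturbed model. We need the following facts, valid for every diluted model.
\begin{enumerate}
\item[(P1)] $\liminf_NF_N\ge\inf\cP_0$ \cite[Theorem 2.1]{P}.
\item[(P2)] $\cG_\epsilon$ contains a subsequential spin limit of the model with a perturbation of size at most $C\sqrt\epsilon$; see \cite[Theorem 3.1]{P} and \cite[Sections 2 and 7]{Note}.
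\item[(P3)] $\cG_\epsilon\subseteq\cM$ \cite[Theorem 4.2 and Proposition 4.3]{P}.
\item[(P4)] For a law in $\cG_\epsilon$, the cavity equations imply that $\Gamma_s$ is distributed as the probability vector proportional to $\langle\exp\sum_{i\le s}A_i(m,\sigma_i)\rangle$. Here $A_i(m,\varsigma)$ is the sum of $g_i(1+\varsigma)/2$, of $\Pois(\lambda K)$ model clauses and of $\Pois(d)$ perturbation clauses of each arity $d$. Each clause is evaluated at $\varsigma$ and at the values of $m$ at fresh sites.
\end{enumerate}

\subsection{The range of the ansatz}

Fix a cascade, a number $c>0$ and a bounded measurable function $g:\{-1,1\}\times[0,1]^{r+1}\to\mathbb R$. A \emph{message} is an array $u_\alpha(\varsigma)=g(\varsigma,Z^\alpha)$ built from its own uniform marks. Take independent messages $u^{i,j}$ and independent $d_i\sim\Pois(c)$, and define probability vectors by
\begin{equation}\label{eq:poisson}
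 h^i_\alpha=\sum_{j\le d_i}u^{i,j}_\alpha,\qquad
 \Gamma_s(\sigma)\ \propto\ \sum_\alpha V_\alpha\exp\sum_{i\le s}h^i_\alpha(\sigma_i).
\end{equation}
Apply (R2) and (R3) to $f=\sum_i\log\sum_\varsigma e^{h^i(\varsigma)}$. They show that these vectors belong to a trial, whose magnetization is $\tanh\frac12(h^i_\alpha(1)-h^i_\alpha(-1))$ under the tilted law. We call its spin law the \emph{Poisson law} with data $(r,\zeta,c,g)$. The data are not required to satisfy any self-consistency equation. Let $\cD$ be the closed convex hull of all Poisson laws.

\begin{theorem}[Range of the ansatz]\label{thm:range}
The closed convex hull of the union of the classes $\cG_\epsilon$, over all diluted models and all $\epsilon>0$, is $\cD$. More precisely:
\begin{enumerate}
\item[(a)] For every Poisson law and every neighborhood $\cU$ of it, there are a diluted model with bounded clauses and $\eta>0$ such that, under any perturbation of size at most $\eta$, the spin law lies in $\cU$ for all large $N$. The model has mean degree at most $2c$ and influence at most $\max(1,2\|g\|_\infty)$.
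\item[(b)] $\cG_\epsilon\subseteq\cD$ for every diluted model and every $\epsilon>0$.
\item[(c)] If a law in $\cD$ satisfies $|m(v)|\le a$ almost surely for a constant $a<1$, then almost surely $m(v)$ does not depend on $v$. Consequently $\cD$ is nowhere dense in $\cM$.
\end{enumerate}
\end{theorem}

Thus a non-strict linear inequality between spin moments holds in all the classes $\cG_\epsilon$ exactly when it holds for all the laws \eqref{eq:poisson}.

\begin{theorem}[Overlap distributions]\label{thm:overlap}
For every probability measure $\nu$ on $[0,1]$ and every $\delta>0$, there is a diluted model with bounded clauses whose unperturbed, disorder-averaged overlap distribution is within Wasserstein distance $\delta$ of $\nu$ for all large $N$.
\end{theorem}

\subsection{Two examples}

A \emph{Ghirlanda--Guerra regularization} is a perturbation of size zero such that, for all $n\ge2$ and $p\ge1$,
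\begin{equation}\label{eq:GG}
 \E\langle fR_{1,n+1}^p\rangle-\frac1n\E\langle f\rangle\E\langle R_{1,2}^p\rangle
 -\frac1n\sum_{\ell=2}^n\E\langle fR_{1,\ell}^p\rangle\longrightarrow0,
\end{equation}
uniformly over functions $|f|\le1$ of $n$ replicas and of the disorder of the model. For the model below, the usual mixed $p$-spin perturbation is an example; see Section \ref{sec:pure}.

\begin{theorem}[A model without pure states]\label{thm:pure}
There is a sum of countably many independent diluted Hamiltonians, with clause laws independent of $N$, total mean degree at most $1/2$ and influence at most $1$, for which the following holds.
\begin{enumerate}
\item[(a)] Without perturbation, or with any perturbation of size zero, every asymptotic Gibbs measure is almost surely nonatomic.
\item[(b)] With any Ghirlanda--Guerra regularization, every subsequential limit $\nu$ of the overlap distribution is nonatomic, and there is no interval on which $\nu$ dominates a positive multiple of Lebesgue measure.
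\end{enumerate}
\end{theorem}

In particular, $\nu$ has no continuous density on any open interval of positive mass.

\begin{theorem}[Lower bound at finite depth]\label{thm:depth}
There is a universal constant $c_0>0$ with the following property. For every $r\ge1$ and $\delta>0$, some diluted model with bounded clauses, mean degree at most $1$ and influence at most $1$ satisfies
\[
 \limsup_{N\to\infty}F_N\le\inf_{\text{all depths}}\cP_0+\delta,
 \qquad
 \inf_{\text{depth}\,\le r}\cP_0\ge\limsup_{N\to\infty}F_N+\frac{c_0}{r^2}.
\]
\end{theorem}

By (P1), the first inequality says that the M\'ezard--Parisi formula holds for this model up to $\delta$. The second rules out a rate $o(r^{-2})$, and in particular the rate $r^{-4}$, with a constant depending only on the degree and the influence.

\paragraph{Scope.}
All our examples use large arities, and we do not identify the range at a fixed $K$. The model of Theorem \ref{thm:pure} has unbounded arities, so it is not covered by \cite{P}, and we do not claim the moment condition of \cite{Note} for it. The model of Theorem \ref{thm:depth} depends on $r$, and we prove no matching upper bound. We also do not know whether our clauses satisfy the Franz--Leone bound exactly.

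\section{Outline of the proof}

Suppose that each site receives its messages from one common cascade. The resulting system is exactly solvable by (R1) and (R3), and its limiting spin law is \eqref{eq:poisson}. It is not diluted, because the sum over the leaves couples all $N$ spins. We therefore divide the messages into groups of bounded size and give each group an independent cascade. Summing over its leaves turns the group into a clause. Section \ref{sec:cascade} shows that this changes the free energy by a constant per clause and an arbitrarily small amount per message. When the groups are large, the change per spin is small.

In Section \ref{sec:realize} we pass from the free energy to the spin law. We add a small density $\kappa$ of test clauses, compute their effect up to $O(\kappa^2)$, and use convexity. This proves Theorem \ref{thm:range}(a). Section \ref{sec:range} completes the proofs of Theorems \ref{thm:range} and \ref{thm:overlap}.

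The realization argument also applies to a set of sites left free by an arbitrary second Hamiltonian. In Section \ref{sec:pure} we use this to superpose one-level cascades with a dense set of parameters. Each of them opens an approximate gap in the overlap distribution. Finally, Section \ref{sec:depth} shows that a trial pays a quadratic price unless its tree predicts the overlaps of the hidden cascades, which a shallow tree cannot do.

\section{Cascade clauses}\label{sec:cascade}

\subsection{Many cascades and one cascade}

Take independent cascades $V^1,\ldots,V^M$ with the same parameters $\zeta$, and independent arrays of marks $\omega^1,\ldots,\omega^M$. For a bounded function $f$ of $M$ paths of marks, let
\[
 \Phi^{\rm ind}(f)=\E\log\sum_{\alpha_1,\ldots,\alpha_M}\Bigl(\prod_{a\le M}V^a_{\alpha_a}\Bigr)
 \exp f(\omega^{1,\alpha_1},\ldots,\omega^{M,\alpha_M}).
\]
We compare this with $\Phi(f)$, computed with the combined marks $(\omega^a_\beta)_{a\le M}$. Write $\osc f=\sup f-\inf f$.

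\begin{lemma}\label{lem:many}
For every $\delta>0$ there is $C=C(\zeta,\delta)$ such that, for all $M$ and $f$,
\[
 -CM\le\Phi^{\rm ind}(f)-\Phi(f)\le\delta\osc f+CM.
\]
\end{lemma}

\begin{proof}
Recall the construction of the cascade \cite[Chapter 2]{SKbook}. For each vertex $\beta$ of depth $j<r$, let $(y_{\beta n})_{n\ge1}$ be the decreasing points of an independent Poisson process of intensity $\zeta_jy^{-1-\zeta_j}dy$. Up to a relabeling, which does not affect $\Phi^{\rm ind}$, the weight $V_\alpha$ is the normalized product of the points on the path to $\alpha$.

Multiplying the points of such a process by i.i.d.\ copies of a positive variable $Y$ has the same effect in law as multiplying them all by $(\E Y^{\zeta_j})^{1/\zeta_j}$. For $p>\zeta_j$, the variable $(\sum_ny_{\beta n}^p)^{1/p}$ has an integrable logarithm and finite moments of all positive orders below $\zeta_j$. Given exponents $p_j>\zeta_j$, set $B_\alpha=1$ at the leaves and
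\[
 B_\beta=\Bigl(\sum_n(y_{\beta n}B_{\beta n})^{p_j}\Bigr)^{1/p_j}\qquad\text{at depth }j.
\]
Since the $\zeta_j$ increase strictly, induction from the leaves gives $\E|\log B_*|<\infty$ at the root. For $p_j\equiv1$, $B_*$ is the normalizing sum. We may therefore use unnormalized weights, at a cost of $CM$.

For an $M$-tuple $\gamma$ of leaves, let $Y_\gamma$ be the value of $e^f$ on their paths. For a tuple $\gamma$ of vertices of depth $j<r$, put
\begin{equation}\label{eq:Y}
 Y_\gamma=\sum_{n\in\N^M}\Bigl(\prod_ay^a_{\gamma_an_a}\Bigr)Y_{\gamma n},
 \qquad\gamma n=(\gamma_an_a)_{a\le M}.
\end{equation}
We have to estimate $\E\log Y_*$. Write $X_j(\gamma)$ for $X_j$ evaluated on the paths to $\gamma$.

\emph{The lower bound.}
Consider one level, with parameter $\zeta_j$, and let $b_j=\E\log\sum_ny_n$. For bounded $\phi$ we claim that
\begin{equation}\label{eq:onelevel}
 \E\log\sum_{n\in\N^M}\Bigl(\prod_ay^a_{n_a}\Bigr)e^{\phi(\omega^1_{n_1},\ldots,\omega^M_{n_M})}
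 \ge\frac1{\zeta_j}\log\E e^{\zeta_j\phi}+Mb_j.
\end{equation}
For $M=1$ this is an equality, by the scaling property above. For $M>1$, write the sum as $\sum_{n_1}y^1_{n_1}e^{T_{n_1}}$ and condition on $(y^1,\omega^1)$. The logarithm of this sum is convex in $(T_{n_1})$, so Jensen's inequality lets us replace each $T_{n_1}$ by its conditional mean. By induction, that mean is at least $\phi_1(\omega^1_{n_1})+(M-1)b_j$, where $\phi_1=\zeta_j^{-1}\log\E_{\omega^2,\ldots,\omega^M}e^{\zeta_j\phi}$. The case $M=1$, applied to $\phi_1$, gives \eqref{eq:onelevel}.

Let $\E_j$ condition on all points and marks of depth at most $j$. Then
\[
 \E_j\log Y_\gamma\ge X_j(\gamma)+M\sum_{i=j}^{r-1}b_i
\]
for tuples of depth $j$. This is trivial for $j=r$. To pass from $j+1$ to $j$, apply Jensen's inequality for $\E_{j+1}$ to \eqref{eq:Y} as above, and then use \eqref{eq:onelevel}. The case $j=0$ is the lower bound.

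\emph{The upper bound.}
We use fractional moments. Decreasing $\delta$ if necessary, assume that $p_j=(1+\delta)\zeta_j<1$ for $j<r$, and put $p_r=1$. Let $X_j'$ be the recursion \eqref{eq:rec} with parameters $p_j$. Let $\E_j'$ integrate only the marks of depth greater than $j$, with all points fixed. We claim that
\[
 (\E_j'Y_\gamma^{p_j})^{1/p_j}\le e^{X_j'(\gamma)}\prod_aB^a_{\gamma_a}.
\]
This is an equality for $j=r$. If it holds at depth $j+1$, then subadditivity of $x^{p_j}$ and the inequality $p_j\le p_{j+1}$ give
\[
 \E_j'Y_\gamma^{p_j}\le\sum_n\prod_a\bigl(y^a_{\gamma_an_a}B^a_{\gamma_an_a}\bigr)^{p_j}\,
 \E_j'e^{p_jX'_{j+1}(\gamma n)}.
\]
The last expectation equals $e^{p_jX_j'(\gamma)}$ for every $n$, and the remaining sum factorizes over $a$. This proves the claim. By Jensen's inequality, $\E\log Y_*\le\Phi_{(1+\delta)\zeta}(f)+CM$. Finally,
\[
 \Phi_{(1+\delta)\zeta}(f)=\frac{\Phi_\zeta((1+\delta)f)}{1+\delta}
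 \le\frac{\Phi_\zeta(f)+\delta\sup f}{1+\delta}\le\Phi_\zeta(f)+\delta\osc f.\qedhere
\]
\end{proof}

\subsection{The cascade Hamiltonian}

Fix data $(r,\zeta,c,g)$. A \emph{cascade clause} of arity $k$ is
\begin{equation}\label{eq:clause}
 \theta(\sigma_1,\ldots,\sigma_k)=\log\sum_\alpha V_\alpha\exp\sum_{j\le k}u^j_\alpha(\sigma_j),
\end{equation}
with its own cascade $V$ and its own independent messages $u^j$. Its law is symmetric, it is bounded by $k\|g\|_\infty$, and its influence is at most $2\|g\|_\infty$.

Let $H^{\rm cas}_{N,K}$ consist of $\Pois(\lambda_kN)$ cascade clauses of each arity $k=2,\ldots,K$, where
\begin{equation}\label{eq:soliton}
 \lambda_k=\frac{\rho_K}{k(k-1)},\qquad\rho_K=c\Bigl(\sum_{k=2}^K\frac1{k-1}\Bigr)^{-1}.
\end{equation}
Then $\sum_kk\lambda_k=c$, while $\sum_k\lambda_k\le\rho_K\to0$ as $K\to\infty$. These weights are familiar from the soliton distribution of Luby \cite{Luby}; their exact form matters only in Section \ref{sec:depth}.

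Let $h^i_\alpha$ now denote the sum of the messages attached to site $i$, all read at the same leaf $\alpha$. For fixed $K$ and $N\to\infty$, the numbers of messages at $s$ distinct sites converge to independent $\Pois(c)$ variables, as in \eqref{eq:poisson}.

\begin{proposition}\label{prop:common}
There are numbers $\Delta_K\to0$, depending only on the data, such that for all $N$ and all $H:\Sigma_N\to\mathbb R$,
\[
 \Bigl|\E\log\sum_\sigma e^{H(\sigma)+H^{\rm cas}_{N,K}(\sigma)}
 -\E\log\sum_\alpha V_\alpha\sum_\sigma e^{H(\sigma)+\sum_ih^i_\alpha(\sigma_i)}\Bigr|\le\Delta_KN.
\]
\end{proposition}

\begin{proof}
Condition on the arities and indices of the $M$ clauses. Apply Lemma \ref{lem:many} to
\[
 f=\log\sum_\sigma\exp\Bigl(H(\sigma)+\sum_{a\le M}\sum_ju^{a,j}(\sigma_{i_{j,a}})\Bigr).
\]
The first term of the statement is then $\Phi^{\rm ind}(f)$, and the second is $\Phi(f)$ by (R1). Since $\E\osc f\le2\|g\|_\infty cN$ and $\E M\le\rho_KN$, we can take
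$\Delta_K=\inf_\delta\{2\delta c\|g\|_\infty+C(\zeta,\delta)\rho_K\}$.
\end{proof}

\section{Realizing a Poisson law}\label{sec:realize}

Let $H^{\rm test}_N$ consist of $\Pois(\kappa N)$ independent \emph{test clauses} of arity $s$. The $2^s$ values of a test clause $\vartheta$ are independent and uniform on $[-1/2,1/2]$. Call a pair $(H^0,I)$ \emph{admissible} if $I\subseteq\{1,\ldots,N\}$, $|I|\ge N/3$, and $H^0:\Sigma_N\to\mathbb R$ does not depend on the spins in $I$.

\begin{proposition}\label{prop:realize}
Let $\cU$ be a neighborhood of the Poisson law with data $(r,\zeta,c,g)$. There are $K$, $s\ge2$, $0<\kappa\le c/s$ and $\eta>0$ with the following property. Let $H_N'$ be a perturbation of size at most $\eta$. For all large $N$ and all admissible pairs $(H^0,I)$, the spin law of
\[
 H^0+H^{\rm cas}_{N,K}+H^{\rm test}_N+H_N',
\]
with sites sampled uniformly from $I$, belongs to $\cU$.
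\end{proposition}

Taking $H^0=0$ and $I=\{1,\ldots,N\}$ proves Theorem \ref{thm:range}(a).

\begin{proof}
Choose $s\ge2$ so that a spin law belongs to $\cU$ whenever its vector $\Gamma_s$ is close enough in distribution to the vector $\Gamma=\Gamma_s$ in \eqref{eq:poisson}. For a random probability vector $\Gamma'$ on $\{-1,1\}^s$, put
\[
 \Lambda_{\Gamma'}(\vartheta)=\E\log\sum_\sigma\Gamma'(\sigma)e^{\vartheta(\sigma)},
 \qquad
 J(\Gamma')=\E_\vartheta\|\nabla\Lambda_{\Gamma'}(\vartheta)-\nabla\Lambda_\Gamma(\vartheta)\|_1,
\]
where $\E_\vartheta$ averages over a test clause. The function $J$ is continuous on the compact set of laws of $\Gamma'$.

If $J(\Gamma')=0$, then $\Lambda_{\Gamma'}=\Lambda_\Gamma$ near the origin, since both vanish there. Substituting $\vartheta=\log(1+ty)$ and expanding in $t$ shows that $\Gamma'\cdot y$ and $\Gamma\cdot y$ have the same moments for every vector $y$. Thus $\Gamma'$ has the law of $\Gamma$. By compactness, it suffices to make $J(\Gamma^N)$ small, where $\Gamma^N$ is the Gibbs marginal at $s$ sites sampled from $I$.

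\emph{A convex function.}
Let $\psi$ be a measurable map from tables $\vartheta$ to tables with entries in $[-1,1]$. For $|t|\le1$, replace $\vartheta$ by $\vartheta+t\psi(\vartheta)$ in every test clause whose indices all lie in $I$. The resulting free energy per spin, $F(t)$, is convex. With $\iota=|I|/N$, the Mecke formula for the Poisson process of test clauses gives
\begin{equation}\label{eq:mecke}
 F'(0)=\kappa\iota^s\,\E_\vartheta\,\psi(\vartheta)\cdot\nabla\Lambda_{\Gamma^N}(\vartheta).
\end{equation}

\emph{Its increments.}
We modify the system in three steps. Removing $H_N'$ changes $F(t)$ by at most $\eta+o(1)$. Passing to a common cascade changes it by at most $\Delta_K$, by Proposition \ref{prop:common}. We then delete each test clause that has a repeated index or shares a site with another test clause. The expected number of these is at most $s^2(\kappa+\kappa^2N)$, and each is bounded by $3/2$.

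Fix all counts, indices and test tables. For a given leaf $\alpha$, each surviving test clause inside $I$ forms, with the fields $h^i_\alpha$ at its sites, a subsystem that shares neither spins nor marks with the rest. By (R1) and (R3), these subsystems contribute additively, and the rest does not depend on $t$. Average over the numbers of messages, which are independent of the test clauses. The increment from $0$ to $t$ of one subsystem is then $\Lambda_\Gamma(\vartheta+t\psi(\vartheta))-\Lambda_\Gamma(\vartheta)+o(1)$. Therefore
\begin{equation}\label{eq:increment}
 \Bigl|F(t)-F(0)-\kappa\iota^s\,\E_\vartheta\bigl[\Lambda_\Gamma(\vartheta+t\psi(\vartheta))-\Lambda_\Gamma(\vartheta)\bigr]\Bigr|
 \le C_s(\eta+\Delta_K+\kappa^2)+o(1),
\end{equation}
uniformly in $t$, $\psi$ and $(H^0,I)$.

Take $\eta=\kappa^2$, choose $K$ with $\Delta_K\le\kappa^2$, and put $t=\sqrt\kappa$. By convexity, $F'(0)$ lies between $(F(0)-F(-t))/t$ and $(F(t)-F(0))/t$. The second derivative of $\Lambda_\Gamma$ in the direction $\psi(\vartheta)$ is an expected variance, so it is at most one. Since $\iota\ge1/3$, equations \eqref{eq:mecke} and \eqref{eq:increment} give
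\[
 \bigl|\E_\vartheta\,\psi\cdot(\nabla\Lambda_{\Gamma^N}-\nabla\Lambda_\Gamma)\bigr|\le C_s'\sqrt\kappa+o(1).
\]
The supremum of the left side over $\psi$ is $J(\Gamma^N)$. It remains to choose $\kappa$ small.
\end{proof}

\section{The range and the overlap distributions}\label{sec:range}

\subsection{Cavity fields are compound Poisson}

\begin{proof}[Proof of Theorem \ref{thm:range}(b) and of the first assertion]
Fix a law in $\cG_\epsilon$, an integer $s$ and $\delta>0$. In the fields of (P4), discard the clauses whose arity or supremum norm exceeds a large constant. Replace $g_i$ by a compound Poisson variable with small bounded jumps, coupled to be close to it in $L^1$. The expected sum of the norms of all clauses in $A_i$ is finite, so the new fields $A_i^\delta$ can be made to satisfy
\[
 \E\sup_{m,\varsigma}|A_i(m,\varsigma)-A_i^\delta(m,\varsigma)|\le\delta.
\]
This changes the probability vector in (P4) by $O(s\delta)$ in expectation.

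For a spin law $S$, let $T(S)$ be the law of the probability vector proportional to $\langle\exp\sum_{i\le s}A_i^\delta(m,\sigma_i)\rangle$. The Boltzmann factors are multiaffine. Hence, given the counts and tables, this vector is a continuous function of the marginal $\Gamma_{s'}$ of $S$ at the finitely many input sites. So $T$ is affine and continuous.

If $S$ is a trial, then $A_i^\delta(m_\alpha,\cdot)$ is a sum of a Poisson number of i.i.d.\ bounded messages. To see this, store the type and table of a term in its root mark, and encode the marks of its input sites at each vertex in one uniform variable. Thus $T(S)$ is the law of $\Gamma_s$ under a Poisson law. By (P3) and (P4), the $s$-site marginal of our law is within $O(s\delta)$ of that of a law in $\cD$. Since $s$ and $\delta$ are arbitrary and $\cD$ is closed, (b) follows.

Conversely, (a) and (P2), with $\epsilon$ small, show that every Poisson law is a limit of elements of the classes $\cG_\epsilon$. This identifies the closed convex hull.
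\end{proof}

\subsection{Bounded magnetizations}

The next proof adapts the classical argument that a bounded infinitely divisible variable is constant.

\begin{proof}[Proof of Theorem \ref{thm:range}(c)]
Let $S\in\cD$ satisfy $|m|\le\tanh b$. Then $\Gamma_s(\sigma)\le e^{2b}\Gamma_s(\sigma')$ whenever $\sigma$ and $\sigma'$ differ at one site. Write $S$ as a limit of finite mixtures of Poisson laws, and fix an integer $k\ge2b$. Replace $c$ by $c/k$ in each component, and let $S'$ be a subsequential limit of the new mixtures. Denote its measure and vectors by $G'$ and $\Gamma'$.

A field of intensity $c$ is a sum of $k$ independent fields of intensity $c/k$. So, before the limit, $\Gamma_s(\sigma)$ is proportional to $\Gamma'_{ks}$ evaluated at the configuration that repeats each $\sigma_i$ exactly $k$ times. Passing to the limit, we can couple $\Gamma_s$ with
\[
 T_s(\sigma)=\Bigl\langle\prod_{i\le s}W_i(\sigma_i)\Bigr\rangle',\qquad
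 W_i(\varsigma)=\prod_{j\le k}\bigl(1+\varsigma m(v_{i,j})\bigr),
\]
so that $T_s=\|T_s\|_1\Gamma_s$. In particular $T_s(\sigma)\le e^{2b}T_s(\sigma')$ almost surely.

Given $G'$, the functions $m\mapsto m(v_{i,j})$ are i.i.d.\ elements of $L^2(G')$. By continuity, the last inequality holds for all choices of these functions in the support of their law. Choosing them all equal to one function $\xi$ gives
\[
 \langle(1+\xi)^{ks}\rangle'\le e^{2b}\langle(1+\xi)^{k(s-1)}(1-\xi)^k\rangle'.
\]
Suppose that $x=\operatorname{ess\,sup}\xi$ is positive. Letting $s\to\infty$ gives $(1+x)^k\le e^{2b}(1-x)^k$, so $x\le b/k$. The same argument with the signs reversed shows that $|\xi|\le b/k$.

Hence $e^{-2b}\le W_i\le e^b$, and $\Gamma_3=T_3/\|T_3\|_1$. For fixed $m$, the variables $W_1(\varsigma)$ and $W_2(\varsigma)$ are i.i.d., with variance at most $C_b/k$ by the Efron--Stein inequality. It follows that
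\[
 \E|\Gamma_3(\sigma_1,\sigma_2,\sigma_3)-\Gamma_3(\sigma_2,\sigma_1,\sigma_3)|\le C_b'k^{-1/2}.
\]
The left side does not depend on $k$, so it vanishes. Under $S$ we therefore have $\langle(m(v_1)-m(v_2))m(v_3)\rangle=0$ almost surely. This identity again extends to the support, where the third function can be taken equal to either of the first two. Thus $\langle(m(v_1)-m(v_2))^2\rangle=0$.

Finite mixtures of trials whose functions $h_0$ are bounded away from $\pm1$ and not almost everywhere constant are dense in $\cM$. None of them belongs to the closed set $\cD$.
\end{proof}

\subsection{Prescribing the overlap}

\begin{proof}[Proof of Theorem \ref{thm:overlap}]
By density and Theorem \ref{thm:range}(a), it suffices to approximate
$\nu=\sum_{j=0}^r(\zeta_j-\zeta_{j-1})\delta_{q_j}$, with $0=q_0<\cdots<q_r<1$,
by the overlap distribution of a Poisson law. Define $c_j>0$ by $1-q_j=e^{-c_1-\cdots-c_j}$, and let $c=\sum_jc_j$. The root mark of a message selects a level $J\in\{1,\ldots,r\}$, with probabilities $c_j/c$. The message is $u_\alpha(\varsigma)=b\varsigma z$, where $z$ is a symmetric sign read from the mark at depth $J$. We let $b\to\infty$.

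Condition on the number $d\ge1$ of messages at a site and on their levels. The tilt is given by $X_r=\log2\cosh(b\sum_{l\le d}z_l)$. Let $X_{\max}$ be its largest value. Under the tilted law $(X_j)$ is a submartingale, since its conditional increments are relative entropies divided by $\zeta_j$. The tilted mean of $X_r$ is therefore at least
\[
 X_0\ge\frac1{\zeta_0}\log\E e^{\zeta_0X_r}\ge X_{\max}-\frac{d\log2}{\zeta_0}.
\]
If the signs are not all equal, then $X_r\le X_{\max}-2b+\log2$. So all signs agree with tilted probability tending to one.

The magnetization is thus asymptotic to the sign of a fixed message of smallest level $J_*$. Two leaves with $\alpha\wedge\alpha'=j$ share this sign if $J_*\le j$. If $J_*>j$, their signs are independent and symmetric, because no sign is read on the common path and $X_r$ is even. Sites with $d=0$ have magnetization zero. Hence the overlap of the two leaves tends to the probability that a site has a message of level at most $j$, which is $q_j$.
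\end{proof}

\section{A model without pure states}\label{sec:pure}

\subsection{A hidden cascade forces a gap}

Let $A_{\ell,\ell'}=\one\{\alpha_\ell=\alpha_{\ell'}\}$, where the $\alpha_\ell$ are sampled from a one-level cascade with parameter $x\in(0,1)$. Let $N_n$ be the number of blocks of $A$ among the first $n$ replicas. The next replica opens a new block with conditional probability $xN_n/n$. Hence $\E N_n(N_n+1)$ is multiplied by $1+2x/n$ at each step, and
\begin{equation}\label{eq:blocks}
 \E N_n^2\le Cn^{2x}.
\end{equation}
The following lemma resembles the synchronization theorem of \cite{MS}, but needs the identities for the total overlap only.

\begin{lemma}\label{lem:gap}
Let $R$ be a symmetric array with entries in $[-1,1]$ and unit diagonal, such that $(R,A)$ is invariant in law under permutations of the replicas. Suppose that $R-\gamma A$ is positive semidefinite, with $\gamma>0$. Suppose also that the left side of \eqref{eq:GG} vanishes for all bounded functions $f$ of both arrays on the first $n$ replicas. Then the distribution function of $R_{1,2}$ equals $x$ on an open interval of length $\gamma$.
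\end{lemma}

\begin{proof}
If not, there are $q_-<q_+$ with $q_+-q_-<\gamma$ and
\[
 a:=\Prob(R_{1,2}<q_-)<x<b:=\Prob(R_{1,2}\le q_+).
\]
The identities extend from powers of the overlap to bounded measurable functions, and they imply that $R$ is ultrametric \cite{Ultra}. We first show that
\[
 p:=\Prob(q_-\le R_{1,2}\le q_+,\ A_{1,2}=0)=0.
\]

Among the first $n$ replicas, call one \emph{isolated} if its overlaps with all the others are at most $q_+$. Let $L_n$ be the number of isolated replicas. By the identities, replica $n+1$ has overlap greater than $q_+$ with a given isolated replica with conditional probability $(1-b)/n$. By ultrametricity, these events are disjoint for two isolated replicas. So if $E\subseteq\{R_{1,2}\le q_+\}$ depends on the first two replicas, then
\begin{equation}\label{eq:isolated}
 \Prob(E,\ 1\text{ and }2\text{ are isolated among }n)=\Prob(E)\prod_{j=2}^{n-1}\Bigl(1-\frac{2(1-b)}j\Bigr).
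\end{equation}
The product is of exact order $n^{2b-2}$. In particular $\E L_n^2\le Cn^{2b}$.

The relation $R\ge q_-$ divides the isolated replicas into \emph{classes}, and the blocks of $A$ divide each class into \emph{cells}. Fix $k$ with $q_+-q_-+2/k<\gamma$. A class cannot contain two cells of size at least $k$. Indeed, take subsets $D,D'$ of size $k$ in two such cells and put $y=(\one_D-\one_{D'})/k$. Then
\[
 2\gamma=\gamma\,y^{\mathsf T}Ay\le y^{\mathsf T}Ry\le2(q_+-q_-)+\frac4k,
\]
contrary to the choice of $k$.

Now count the ordered pairs of isolated replicas with $R\ge q_-$ and $A=0$. One member of each pair lies in a cell of size less than $k$, and a class has at most $N_n$ cells. So there are at most $2kN_nL_n$ such pairs. Taking expectations and using \eqref{eq:blocks}, \eqref{eq:isolated} and the Cauchy--Schwarz inequality gives $pn^{2b}\le Cn^{b+x}$. Since $x<b$, we get $p=0$.

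The probability that none of $n$ other replicas has overlap in $[q_-,q_+]$ with replica $1$ is $\prod_{j\le n}(1-(b-a)/j)$, which tends to zero. So almost surely $R_{1,\ell}\in[q_-,q_+]$ for some $\ell\ge3$. If $R_{1,2}>q_+$, then $R_{2,\ell}=R_{1,\ell}$ by ultrametricity. Since $p=0$, we have $A_{1,\ell}=A_{2,\ell}=1$, and thus $A_{1,2}=1$. We have shown that $R_{1,2}\ge q_-$ implies $A_{1,2}=1$. This gives $1-a\le1-x$, a contradiction.
\end{proof}

\subsection{Superposing the cascades}

\begin{proof}[Proof of Theorem \ref{thm:pure}]
Let $(x_n)_{n\ge1}$ be dense in $(0,1)$. Let $S_n$ be the Poisson law of depth one with $\zeta_0=x_n$, $c=2^{-n-2}$ and $u_\alpha(\varsigma)=\varsigma z_\alpha/2$, where the $z_\alpha$ are independent symmetric signs. By sign symmetry, distinct leaves have overlap zero. The off-diagonal overlap array of $S_n$ is therefore $3\gamma_nA$ for some $\gamma_n\in(0,1/3]$, where $A$ has parameter $x_n$.

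\emph{The choice of neighborhoods.}
Choose a closed convex neighborhood $\cU_n$ of $S_n$ such that the following holds whenever $3Q$ is distributed as the overlap array of a law in $\cU_n$, with diagonal $Q_{\ell,\ell}=1/3$.
\begin{enumerate}
\item[(i)] $\Prob(Q_{1,\ell}=Q_{2,\ell}\text{ for all }\ell\ge3)\le1-x_n+1/n$.
\item[(ii)] Suppose that $R$ satisfies the hypotheses of Lemma \ref{lem:gap}, with $Q$ in place of both $A$ and $\gamma A$. Then the distribution function of $R_{1,2}$ is within $\gamma_n^2/(9n)$ in $L^1$ of a distribution function that equals $x_n$ on an open interval of length $\gamma_n$.
\end{enumerate}
For (i), the event is closed and has probability $1-x_n$ under $S_n$, because all blocks of $A$ are infinite. For (ii), the laws of pairs $(R,Q)$ satisfying these hypotheses form a compact set. If $Q=\gamma_nA$ off the diagonal, then $R-\gamma_nA=R-Q+(1/3-\gamma_n)\,\mathrm{Id}$ is positive semidefinite, and Lemma \ref{lem:gap} applies. So (ii) holds for all small neighborhoods by compactness.

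\emph{The model.}
Let $H^{(n)}_N$ be the sum of cascade and test clauses given by Proposition \ref{prop:realize} for $\cU_n$. Take these Hamiltonians independent and let $H_N=\sum_nH_N^{(n)}$. The influence is at most one, and the expected number of inputs per site is at most $\sum_n2^{-n-1}=1/2$. By the law of large numbers, with probability tending to one at least $\lceil N/3\rceil$ sites are not used by $H_N-H_N^{(n)}$. Let $I_n$ consist of the first $\lceil N/3\rceil$ of them, and put
\[
 Q^{(n)}_{\ell,\ell'}=\frac1N\sum_{i\in I_n}\sigma_i^\ell\sigma_i^{\ell'}.
\]
Then $R-Q^{(n)}$ is positive semidefinite. Pass to a subsequence along which the spins, the indicators of the sets $I_n$ and all these arrays converge jointly. Condition on $H_N-H_N^{(n)}$ and apply Proposition \ref{prop:realize}. Since $\cU_n$ is closed and convex, the limit of $3Q^{(n)}$ is the overlap array of a law in $\cU_n$.

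\emph{Proof of (a).}
Include the indicator of $I_n$ in the Aldous--Hoover representation. It is a function of the site variable and the global randomness, so $Q^{(n)}_{\ell,\ell'}=\int_Bm^\ell m^{\ell'}dv$ for a random set $B$ that does not depend on the replicas. Thus $m^1=m^2$ implies the event in (i). Letting $x_n\to1$ along a subsequence gives $\Prob(m^1=m^2)=0$. This probability does not depend on the representation, since $m^1=m^2$ is almost surely equivalent to $R_{1,\ell}=R_{2,\ell}$ for all $\ell\ge3$.

\emph{Proof of (b).}
Let $F$ be the distribution function of $\nu$. By \eqref{eq:GG}, property (ii) applies for every $n$. Let $J_n$ be the middle third of the interval it provides. By monotonicity of $F$,
\begin{equation}\label{eq:flat}
 |F-x_n|\le\frac{\gamma_n}{3n}=\frac{|J_n|}n\qquad\text{on }J_n.
\end{equation}
So the range of $F$ is dense in $[0,1]$, and $F$ has no jumps. Suppose that $\nu$ dominates $\delta$ times Lebesgue measure on $(u,v)$, with $\delta>0$. Then $F(u)<F(v)$, and \eqref{eq:flat} gives $J_n\subset(u,v)$ for infinitely many $n$. For these $n$ it also gives $\delta\le2/n$, which is impossible.
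\end{proof}

\paragraph{Existence of the regularization.}
Add a mixed $p$-spin perturbation of strength $s_N$, with $s_N\to\infty$ and $s_N^2=o(N)$. With suitable deterministic coefficients it gives \eqref{eq:GG}, provided that $\E|\log Z_N-\E\log Z_N|=o(s_N^2)$ uniformly in the coefficients; see \cite[Section 3.2]{SKbook} and \cite[Section 3]{Note}. The proof bounds the error by the fluctuations of the $p$-spin terms, and is unchanged if $f$ depends on the remaining disorder.

In our model, the first $m$ Hamiltonians and the perturbation contribute at most $C_m\sqrt N+Cs_N$ to the fluctuations of $\log Z_N$, by the Efron--Stein and Gaussian Poincar\'e inequalities. The others contribute at most $2^{-m}N$, since a clause with $k$ inputs is bounded by $k/2$. The total is at most $a_N+Cs_N$ with $1\le a_N=o(N)$, so we can take $s_N^2=\sqrt{Na_N}$.

\section{The lower bound at finite depth}\label{sec:depth}

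\subsection{The functional of a cascade model}

Put $L=2r+1$. We use hidden cascades of depth $L$ with parameters $\zeta_j=(j+1)/(L+1)$. Let $(Y_\alpha)$ be the centered Gaussian field with covariance $(\alpha\wedge\alpha')/L$, obtained by summing independent increments along the paths. Take the messages
\[
 u_\alpha(\varsigma)=\log(1+\varsigma t_\alpha),\qquad t_\alpha=\tfrac14\sin Y_\alpha,
\]
so that $\|g\|_\infty\le1/2$. The model is $H^{\rm cas}_{N,K}$, where $c\le1$ is a universal constant chosen below. Let $\pi_d=e^{-c}c^d/d!$ and
\[
 f_d(y_1,\ldots,y_d)=\log\Av\prod_{a\le d}\Bigl(1+\frac\varsigma4\sin y_a\Bigr),
 \qquad F_*=\log2+\sum_d\pi_d\Phi(f_d),
\]
where $f_d$ is evaluated at $d$ independent copies of $Y$. Proposition \ref{prop:common} and (R3) give
\begin{equation}\label{eq:Fstar}
 \limsup_{N\to\infty}|F_N-F_*|\le\Delta_K.
\end{equation}

Fix a trial of any depth, with weights $W_\gamma$ and magnetizations $m^I_\gamma$. The extension of our clause is $e^{\theta(m)}=\sum_\alpha V_\alpha\prod_j(1+m_jt^j_\alpha)$. Put
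\[
 \phi(k)=\E\log\sum_{\gamma,\alpha}W_\gamma V_\alpha\prod_{j\le k}(1+m^j_\gamma t^j_\alpha),
 \qquad|\phi(k)|\le k/2.
\]
In the first expected logarithm of \eqref{eq:P0}, the cavity spin is an active input of $\Pois(k\lambda_k)$ clauses of arity $k$, and an inactive input of $\Pois((K-k)\lambda_k)$ such clauses. The total number $d$ of clauses of the first kind is $\Pois(c)$. Given $d$, their arities $k_a$ are i.i.d. Define
\[
 w^a_\gamma(\alpha)=V^a_\alpha\prod_{j<k_a}(1+m^{a,j}_\gamma t^{a,j}_\alpha),
\]
and let $\langle\cdot\rangle_d$ be the probability measure on tuples $\tau=(\gamma,\alpha_1,\ldots,\alpha_d)$ proportional to $W_\gamma\prod_aw^a_\gamma(\alpha_a)$. Let $Y^1,\ldots,Y^d$ be the Gaussian fields at the cavity inputs. They are independent of this measure. Set
\[
 e_d=\E\log\bigl\langle\exp f_d(Y^1_{\alpha_1},\ldots,Y^d_{\alpha_d})\bigr\rangle_d-\Phi(f_d).
\]

Apply (R1) and (R3) to the trial cascade, conditionally on the clauses. The normalization of $\langle\cdot\rangle_d$ contributes $\sum_kk\lambda_k\phi(k-1)$ to $\cP_0$. The clauses of the second kind contribute $\sum_k(K-k)\lambda_k\phi(k)$, and the last term of \eqref{eq:P0} is $-\sum_k(K-1)\lambda_k\phi(k)$. By \eqref{eq:soliton}, the total telescopes:
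\[
 \sum_{k=2}^K\lambda_k\bigl[k\phi(k-1)-(k-1)\phi(k)\bigr]=\rho_K\Bigl(\phi(1)-\frac{\phi(K)}K\Bigr)\ge-\rho_K.
\]
Therefore
\begin{equation}\label{eq:Pe}
 \cP_0\ge F_*+\sum_d\pi_de_d-\rho_K.
\end{equation}

\subsection{The cost of unsynchronized cascades}

For two tuples $\tau,\tau'$, let $Q^a(\tau,\tau')=(\alpha_a\wedge\alpha_a')/L$.

\begin{lemma}\label{lem:hidden}
Under $\E\langle\cdot\rangle_d$, each $Q^a$ is uniform on $\{0,1/L,\ldots,1\}$, and
\begin{equation}\label{eq:sync}
 \E\log\bigl\langle\exp f_d(Y^1_{\alpha_a},\ldots,Y^d_{\alpha_a})\bigr\rangle_d=\Phi(f_d).
\end{equation}
The number $D=\E\langle(Q^1-Q^2)^2\rangle_d$ does not depend on $d\ge2$. If the trial has depth at most $r$, then $D\ge1/(4L^2)$.
\end{lemma}

\begin{proof}
Condition on everything except the weights and marks of clause $a$. The marginal of $\alpha_a$ is then $V^a$, reweighted by a function of the marks on the path to $\alpha_a$. By (R2), it is a relabeled cascade with parameters $\zeta$. This gives the law of $Q^a$, and \eqref{eq:sync} follows from (R1).

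Next condition on the clauses, and apply (R2) and (R3) to the trial cascade with $f=\sum_a\log\sum_\alpha w^a_\gamma(\alpha)$. The law of $\gamma\wedge\gamma'$ is unchanged. The tilted marks are independent of the weights and independent for different $a$, and their law for a given $a$ involves only clause $a$. Now average over the i.i.d.\ clauses. Given $\gamma\wedge\gamma'$, the variables $Q^a$ are i.i.d., with a law that does not depend on $d$. Hence
\[
 D=2\,\E\operatorname{Var}(Q^1\mid\gamma\wedge\gamma').
\]
At depth at most $r$, the conditional mean of $Q^1$ takes at most $r+1$ values. At least half of the $2r+2$ possible values of $Q^1$ are at distance at least $1/(2L)$ from all of them. This gives the lower bound.
\end{proof}

\begin{lemma}\label{lem:ed}
We have $e_0=e_1=0$, $e_2\ge D/(1024e^2)$ and $|e_d|\le C^dD$ for $d\ge3$, with a universal constant $C$.
\end{lemma}

\begin{proof}
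The functions $f_0$ and $f_1$ vanish. For $d=2$ we have $e^{f_2}=1+t^1t^2$. Given $n$ replicas, let $M^a_n=\E_Y\prod_{\ell\le n}t_{\alpha_a^\ell}$, which vanishes for odd $n$. Expand the logarithms in the definition of $e_2$ and in \eqref{eq:sync}. By symmetry between the two clauses,
\[
 e_2=\sum_{n\text{ even}}\frac1n\E\bigl\langle(M_n^1)^2-M_n^1M_n^2\bigr\rangle_2
 =\sum_{n\text{ even}}\frac1{2n}\E\bigl\langle(M_n^1-M_n^2)^2\bigr\rangle_2.
\]
Since $M_2^a=\sinh(Q^a)/(16e)$, the term $n=2$ gives the stated bound.

For general $d$, fix the measure $\langle\cdot\rangle_d$. We may assume that it has finite support, since the estimate \eqref{eq:taylor} below passes to the limit. For covariance kernels $C^1,\ldots,C^d$ on the tuples, with unit diagonal, let
\[
 \Psi(C^1,\ldots,C^d)=\E_Y\log\langle\exp f_d(Y(\tau))\rangle_d,
\]
where the coordinates of $Y$ are independent centered Gaussian fields with these covariances. Consider a line segment of such kernels with increments $E^1,\ldots,E^d$. The increments vanish on the diagonal, so Gaussian interpolation gives
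\begin{equation}\label{eq:first}
 \Psi'=-\frac12\sum_a\E_Y\bigl\langle E^a(\tau^1,\tau^2)\,\partial_af_d(Y(\tau^1))\,\partial_af_d(Y(\tau^2))\bigr\rangle^Y,
\end{equation}
where $\langle\cdot\rangle^Y$ is the measure reweighted by $e^{f_d(Y)}$.

Differentiate once more. For each pair $a,b$ we get a bounded number of terms. Each is an average of $E^a(\tau^1,\tau^2)E^b(\tau^\ell,\tau^{\ell'})$, with $\ell,\ell'\le4$, times partial derivatives of $f_d$ of order at most three. These derivatives are bounded by universal constants. The reweighting has density at most $e^d$ per replica, because $|f_d|\le d/2$. Thus $|\Psi''|\le C^d\sum_a\langle(E^a)^2\rangle_d$.

Let $\bar Q=d^{-1}\sum_aQ^a$, and expand $\Psi$ at $(\bar Q,\ldots,\bar Q)$. By symmetry of $f_d$, at this point \eqref{eq:first} equals $\sum_a\mathcal L(E^a)$ for a single linear functional $\mathcal L$. Since $\sum_a(Q^a-\bar Q)=0$, the first-order terms vanish both for $\Psi(Q^1,\ldots,Q^d)$ and for the average of the $\Psi(Q^a,\ldots,Q^a)$. Enlarging $C$, we obtain
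\begin{equation}\label{eq:taylor}
 \Bigl|\Psi(Q^1,\ldots,Q^d)-\frac1d\sum_a\Psi(Q^a,\ldots,Q^a)\Bigr|
 \le C^d\sum_a\langle(Q^a-\bar Q)^2\rangle_d.
\end{equation}
By \eqref{eq:sync}, the difference on the left has expectation $e_d$. Each term of the sum on the right has expectation at most $D$. Enlarging $C$ once more completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:depth}]
By Lemma \ref{lem:ed},
\[
 \sum_d\pi_de_d\ge e^{-c}\Bigl(\frac{c^2}{2048e^2}-\sum_{d\ge3}\frac{(cC)^d}{d!}\Bigr)D=:c_1D.
\]
Fix a universal $c\le1$ small enough that $c_1>0$. By \eqref{eq:Fstar} and \eqref{eq:Pe}, every trial satisfies
\[
 \cP_0\ge\limsup_{N\to\infty}F_N+c_1D-\rho_K-\Delta_K.
\]
We always have $D\ge0$. At depth at most $r$, Lemma \ref{lem:hidden} gives $D\ge1/(36r^2)$. Put $c_0=c_1/72$ and choose $K$ with $\rho_K+\Delta_K\le\min(\delta,c_0/r^2)$. Both inequalities of the theorem follow.
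\end{proof}

\end{document}
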